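# Completeness for Time-Triggered Control Invariance of Bounded Sets Is Equivalent to a Computable Local Bound on Limit Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-triggered controller holds each input for a fixed sampling period. This paper studies the statement that a bounded semialgebraic set is control invariant for *some* positive period, given rational polynomial dynamics and bounded semialgebraic inputs. We prove that a sound and complete effective calculus for these statements exists if and only if a local version of Hilbert's sixteenth problem has a computable bound. That version counts, in terms of dimension and degree, the nondegenerate closed solutions in the unit cube of nonautonomous polynomial systems with arbitrarily small coefficients. Both conditions are equivalent to decidability of the invariance problem, and to decidability of the center problem for systems of Abel equations with linear boundary conditions. Whether these equivalent conditions hold remains open. The entire difficulty already occurs for the unit ball with a single input and a valid control barrier function.

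Two cases are settled unconditionally. For plants that become linear in finitely many polynomial observables, the problem is decidable and a sampling period is computable. For compact sets with one regular barrier and state-dependent holding times, one arithmetic premise is sound and complete.

## 1 Introduction

A digital controller reads the state of a physical system, chooses an input, and leaves it unchanged until the next reading. Safety has to hold between readings as well. Control barrier functions (CBFs) [1] show that every safe state has an input that is safe instantaneously. An implementation needs an input that stays safe for a whole period.

This paper investigates whether that stronger property can be verified completely in differential dynamic logic (dL) [24]. Without inputs, semialgebraic invariance is decidable and completely axiomatized [18, 23, 26]. Panja and Platzer [22] express control invariance by placing an existential input quantifier before the differential equation, and they name completeness as future work. Their formula holds the input constant, and their running example bounds the duration. We study the question in this time-triggered form, with the period existentially quantified.

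The answer is tied exactly to an old problem about differential equations. Let $H(n,d)$ be the largest number of nondegenerate solutions with $y(0)=y(1)\in[-1,1]^n$ that polynomial systems $y'=g(t,y)$ of degree at most $d$ can have when their coefficients are arbitrarily small. This number is finite. To our knowledge no computable bound on it is known, even for $n=1$. We show that a complete calculus exists precisely if $H$ has a computable bound. We do not determine whether it has one.

**Contributions.** Throughout, dynamics are polynomial over $\mathbb Q$, and safe sets and input sets are bounded and semialgebraic.

1. We encode center problems for Abel systems as time-triggered control invariance of the unit ball (Theorem 1).
2. For the converse, we show that solutions of suitable polynomial boundary value problems are closed under Weierstrass division. This yields the main result, the equivalence of completeness, decidability, the center problem, and a computable bound on $H$ (Theorem 2). If any complete calculus exists, one explicit rule suffices for compact sets given by conjunctions of weak inequalities.
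3. We give an unconditional decision procedure for linearizable plants, which include linear, bilinear, and switched affine systems (Theorem 3).
4. We give a sound and complete criterion for one regular barrier when the holding time may depend on the state (Theorem 4).

## 2 Background: Differential Dynamic Logic

### 2.1 Syntax and Semantics

Formulas of dL extend first-order real arithmetic over $\mathbb Q$ by modalities. The formula $[x'=f(x,u)\,\&\,Q]P$ says that $P$ holds at the end of every solution segment that stays in $Q$. Variables without a differential equation, such as $u$, are constant. Arithmetic formulas are identified with the sets they define.

We write $\dot h$ and $h^{(j)}$ for the first and $j$-th Lie derivatives, and $\varphi(t,x,u)$ for the flow. The maximum norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$. Vector inequalities are componentwise.

A calculus is *effective* if its theorems are recursively enumerable, and *sound* if they are valid. Any such extension of dL is allowed. The rules below are justified semantically and are not claimed to derive from the existing axioms.

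### 2.2 Real Geometry

We use effective quantifier elimination for real arithmetic [27] and three further results. Here $\mathbb R_{\rm an}$ is the real field with all restricted analytic functions.

- **(F1)** In a family of sets definable in $\mathbb R_{\rm an}$, the number of isolated points is uniformly bounded [9].
- **(F2)** If $m(\lambda,T)$ is definable in $\mathbb R_{\rm an}$, there is a finite set of exponents with the following property. For each $\lambda$, either $m(\lambda,T)=0$ for all small $T>0$, or $m(\lambda,T)/T^q$ has a finite nonzero limit as $T\to0^+$ for some $q$ in that set [9; 21, Prop. 5.2].
- **(F3)** Consider a quantifier-free formula in real polynomials of the coordinates and of $\exp a,\sin a,\cos a$, for coordinates $a$ confined to $(-1,1)$. The number of connected components of the set it defines is bounded by a computable function of the dimension, the degrees, and the number of atoms [12, 15].

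## 3 Control Invariance

Rule cbf of [22] concludes $h\ge0\vdash\exists u\,[x'=f(x,u),\tau'=1\,\&\,Q]\,h\ge0$ from $Q\vdash\exists u\,(\mathcal U\wedge\dot h+\eta(h)\ge0)$. Here $\eta$ is locally Lipschitz and strictly increasing, with $\eta(0)=0$. The premise chooses a new input at every state, whereas the conclusion keeps one input. Under the semantics above, this makes the rule unsound on every time horizon.

**Counterexample 1.** Let $z'=1$ and $w'=z(u-z)-w$, with $h=w$, $\mathcal U\equiv u^2\le1$ and $Q\equiv z^2\le1\wedge\tau\le T$. The premise holds with $\eta(h)=h$ and $u=z$. Start at $z=-a$ and $w=\tau=0$, where $0<a\le\min(1,T/2)$. If $u>-a$, then $w$ becomes negative at once. If $u\le-a$, then at time $2a$,
$$we^a=u\int_{-a}^a ze^z\,dz-\int_{-a}^a z^2e^z\,dz<0.$$

**Definition 1 (Time-Triggered Control Invariance).** An *instance* consists of a rational polynomial field $f(x,u)$ and arithmetic formulas $S(x)$, $\mathcal U(u)$, $Q(x,u)$, with $S$ and $\mathcal U$ bounded. Put
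$$\mathrm{TCI}_T\equiv\forall x\,\forall\tau\,\big(S\wedge\tau=0\to\exists u\,(\mathcal U\wedge[x'=f(x,u),\tau'=1\,\&\,Q\wedge\tau\le T]\,S)\big).$$
The instance is *valid* if $\mathrm{TCI}\equiv\exists T{>}0\ \mathrm{TCI}_T$ is true.

If $\mathrm{TCI}_T$ holds, it holds for every smaller period. For $Q\equiv\mathit{true}$, choosing an input every $T$ time units keeps the state in $S$ forever. Searching through semialgebraic controllers does not give a complete method, as the next example shows.

**Example 1.** Let $S\equiv y^2\le z^2\le1$ and $\mathcal U=[-2,2]$, with $z'=1-z$ and $y'=(1-z)(u-y)$. The curves $y=u(1-e^{-z})$ are invariant, and $(1-e^{-z})/z$ is decreasing. So $u=y/(1-e^{-z})$, or $u=0$ at the origin, is safe forever. For small $z<0$ the solution reaches $z=0$ within one period and must have $y=0$ there. This transcendental input is then the only safe one.

### 3.1 Taylor Comparison Invariants

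Call an instance *standard of size $D$* if the following hold:

- $S\equiv\mathbf h\ge0$, $\mathcal U\equiv\mathbf b\ge0$ and $Q\equiv\mathit{true}$, and both sets lie in unit cubes;
- all coefficients lie in $[-1,1]$;
- all dimensions, degrees, and numbers of inequalities are at most $D$.

The unit bounds can always be arranged by scaling. The following rule compares $\mathbf h$ with its Taylor polynomial, allowing the slack $t^N$:

$$\mathrm{tCI}_N\quad\frac{\vdash\exists T{>}0\,\forall x\Big(\mathbf h\ge0\to\exists u\big(\mathcal U\wedge\forall t{\in}[0,T]\ \ \sum_{j=0}^N\frac{t^j}{j!}\mathbf h^{(j)}+t^N\ge0\big)\Big)}{\vdash\mathrm{TCI}}$$

**Lemma 1 (Taylor Comparison).** *For standard instances and every $N$, the conclusion of $\mathrm{tCI}_N$ implies its premise. For every $D$ there is an $N$ such that the rule is sound for all standard instances of size $D$, even with real coefficients.*

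*Proof (Sketch).* Apply (F2) to the worst violation of $S$ within time $T$. See Appendix A.1. ∎

The premise is decidable. However, the lemma gives no way of finding a sound $N$, so it does not yet provide an effective calculus.

## 4 Centers and Limit Cycles

An *Abel system* is a system $y'=g(t,y)$ with $g\in\mathbb Q[t,y]^n$ in which every monomial has degree at least two in $y$. Its small solutions exist on $[0,1]$. They are convergent power series in $y(0)$ with coefficients in $\mathbb Q[t]$. The *return map* $\Pi_g:y(0)\mapsto y(1)$ is the identity to first order.

**Definition 2 (Center Problem).** The input is an Abel system, a rational linear form $\ell$, and rational matrices $A,B$ whose rows together are linearly independent. A solution is *admissible* if $Ay(0)=0$ and $By(1)=0$. The input is a *center* if $\ell(y(1))=0$ for all sufficiently small admissible solutions.

The classical problem [6] asks whether all small solutions of $y_1'=p(t)y_1^2+q(t)y_1^3$ satisfy $y_1(1)=y_1(0)$. It is the special case with an extra state $y_0'=0$, with $Ay=\ell(y)=y_1-y_0$, and with $B$ empty.

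Complete the rows of $A,B$ to a basis by a rational matrix $C$. Then $(Ay(0),By(1),Cy(0))$ are analytic coordinates on the small solutions. On admissible solutions, $\ell(y(1))$ is therefore a series $\Delta(z)$ in $z=Cy(0)$ with computable rational coefficients. The input is a center exactly if $\Delta=0$, so non-centers are recursively enumerable. For a center, the same coordinates give a constant $c$ such that all small solutions satisfy
$$|\ell(y(1))|\le c\,(\|Ay(0)\|+\|By(1)\|).\tag{1}$$

**Definition 3 (Local Limit Cycle Number).** A solution of $y'=g(t,y)$ is *closed* if $y(1)=y(0)$. It is *nondegenerate* if $y(0)\mapsto y(1)-y(0)$ has invertible derivative there. Let $H(n,d)$ be the largest $K$ with this property: for every $\varepsilon>0$, some real polynomial system in $\mathbb R^n$, of total degree at most $d$ and with all coefficients in $[-\varepsilon,\varepsilon]$, has at least $K$ nondegenerate closed solutions with $|y(0)|\le1$.

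By (F1), $H(n,d)$ is finite; compare [11]. It bounds the number of center conditions that have to be checked.

**Lemma 2 (Order Bound).** *If the Abel system has dimension $n$ and total degree at most $d$, and $\Delta\ne0$, then $\Delta$ has order at most $H(4n,2d+1)$.*

*Proof (Sketch).* Split the multiple zero of $\Delta$ into simple zeros. Then enforce the boundary conditions through slowly drifting extra states. See Appendix A.2. ∎

A *ball instance* has $S\equiv h\ge0$ with $h=1-\|x\|^2$, together with $\mathcal U=[-1,1]$, $Q\equiv\mathit{true}$ and $f=f_0(x)+uf_1(x)$. We also require that some polynomial feedback mapping $S$ into $\mathcal U$ conserves $h$. Thus $h$ is a valid CBF on $S$.

**Theorem 1 (Centers as Control Invariants).** *From an input to the center problem one can compute a ball instance that is valid if and only if the input is a center.*

*Proof (Sketch).* The influence of the input on $h$ changes sign when a clock $s$ passes zero, so every constant input cancels between $-s$ and $s$. The remaining change of $h$ tests inequality (1). See Appendix A.3. ∎

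## 5 Completeness

The converse has to reduce quantified inequalities about flows to identities. Standard elimination arguments create new analytic functions by Weierstrass preparation. We show that these functions again solve polynomial boundary value problems.

### 5.1 Boundary Value Series

In the following definitions, $P$, $p$ and $M$ are polynomial over $\mathbb Q$.

- $\mathcal R(z)$ consists of the series $P(z,\Pi_g(p(z)))$, where $g$ is an Abel system and $p(0)=0$.
- $\mathcal E(z)$ consists of the series $P(z,\exp M(z))$, where the matrix $M(0)$ is nilpotent.

Let $\mathcal B$ be $\mathcal R$ or $\mathcal E$. Juxtaposing systems or matrices shows that $\mathcal B(z)$ is a subring of $\mathbb Q[[z]]$. These rings are closed under substituting polynomials without constant term.

**Definition 4 (Implicit Closure).** The set $\overline{\mathcal B}(z)$ consists of the series $c+y_1(z)$ with $c\in\mathbb Q$, where $y(z)$ solves $F(z,y)=0$ and $y(0)=0$. Here $F\in\mathcal B(z,y)^k$ satisfies $F(0)=0$ and $\det\partial_yF(0)\ne0$.

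The finite data defining a series are its *code*. Taylor coefficients are computable from the code. Picard iteration and the contraction proof of the implicit function theorem also give a computable polydisc of convergence, with a bound on it. A *zero test* is an algorithm that decides whether a code denotes $0$.

**Lemma 3 (Weierstrass Closure).** *The sets $\overline{\mathcal B}$ are rings, effectively closed under composition, implicit functions, and Weierstrass preparation and division. Every $G\in\overline{\mathcal B}(z,y)$ is a finite sum*
$$G=\sum_{i\in I}a_i(z)\,y^i\,E_i(z,y),\qquad a_i,E_i\in\overline{\mathcal B},\quad E_i(0)=1.\tag{2}$$
*Given a zero test, such a sum can be computed.*

*Proof (Sketch).* Reducing a solution modulo a monic polynomial gives a solution of a larger polynomial system. A polynomial change of variables turns this into an Abel system. See Appendix A.4. ∎

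**Lemma 4 (Zero Test).** *If the center problem is decidable, then $\overline{\mathcal R}$ has a zero test.*

*Proof.* We may assume $c=0$ and $F(z,y)=P(z,y,\Pi_g(p(z,y)))$, with $P$ vector-valued. Split $p=p_1+p_2$ and $P=P_1+P_2$ into linear and higher-order parts. Take constant states $z,y,b$ and further states
$$a'=g(t,a),\qquad r'=p_2(z,y),\qquad s'=P_2(z,y,b).$$
This is an Abel system. At time $0$ require $s=0$ and $a+r=p_1(z,y)$. At time $1$ require $r=0$, $a=b$ and $s+P_1(z,y,b)=0$.

These conditions determine $r$ and $s$, and say that $a(0)=p(z,y)$, $b=\Pi_g(a(0))$ and $F(z,y)=0$. The first four groups of linear forms are independent. Modulo them, the fifth is the linear part of $F$, which has full rank. With $\ell=y_1$ we obtain a center exactly if $y_1(z)=0$. ∎

### 5.2 Eliminating Quantifiers

Let $\varepsilon>0$ be a parameter. A *$\mathcal B$-term* is built from variables, rationals, the constants $\varepsilon^q$ for $q\in\mathbb Q$, the field operations with $0^{-1}=0$, and symbols $F^{[q]}$ for $F\in\overline{\mathcal B}$ and rational $q>0$. The value of $F^{[q]}(z)$ is $F(z)$ if $|z|\le\varepsilon^q$, and $0$ otherwise. *Eventually* means for all sufficiently small $\varepsilon$, uniformly in all free variables.

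**Lemma 5 (Relative Decidability).** *Suppose $\overline{\mathcal B}$ has a zero test. From a first-order sentence over $\mathcal B$-terms one can compute a rational $\varepsilon_0>0$ and a truth value that the sentence has for every $\varepsilon\in(0,\varepsilon_0)$.*

*Proof (Sketch).* We follow Denef and van den Dries [8]. Rescaling by powers of $\varepsilon$ makes one summand of (2) dominant, so preparation is needed only at the origin. See Appendix A.5. ∎

### 5.3 The Equivalence

**Theorem 2 (Completeness and Limit Cycles).** *For the instances of Definition 1, the following are equivalent.*

1. *Some sound effective calculus proves $\mathrm{TCI}$ for every valid instance.*
2. *Some sound effective calculus proves $\mathrm{TCI}$ for every valid ball instance.*
3. *Validity is decidable, and a rational period is computable for each valid instance.*
4. *From $D$ one can compute an $N$ for which $\mathrm{tCI}_N$ is sound and complete on standard instances of size $D$.*
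5. *The center problem of Definition 2 is decidable.*
6. *$H(n,d)$ is bounded by a computable function of $n$ and $d$.*

*If they hold, then $H$ itself is computable.*

*Proof.* The implications $3\Rightarrow1\Rightarrow2$ are immediate. For $4\Rightarrow2$, rescale time to make a ball instance standard, and decide the premise of the rule.

*$2\Rightarrow5$.* By Theorem 1, centers are recursively enumerable. So are non-centers.

*$6\Rightarrow5$.* By Lemma 2, it suffices to check a computable number of coefficients of $\Delta$.

Now assume 5. By Lemma 4, Lemma 5 applies to $\mathcal R$.

*$5\Rightarrow3$.* Write the dynamics, including $u'=0$, as $X'=F(X)$ of degree at most $d$. Consider the Abel system
$$Y'=\sigma\theta^{d+1}F(Y/\theta),\qquad\theta'=\sigma'=0.$$
Its solution from $(Y,\theta,\sigma)=(\theta X,\theta,t/\theta^d)$ is $Y(s)=\theta\varphi(st,X)$. Take $\theta=\varepsilon^2$. For $|X|\le1/\varepsilon$ and $0\le t\le\varepsilon^{2d+1}$, the initial value has norm at most $\varepsilon$. On that range $\varphi(t,X)$ is eventually given by $\mathcal R$-terms.

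Unfolding the box modality therefore turns $\mathrm{TCI}_T$, with $T=\varepsilon^{2d+1}$, into a first-order sentence over $\mathcal R$-terms. By monotonicity in $T$, this sentence is eventually true exactly if the instance is valid. Lemma 5 decides this, and its threshold gives a period.

*$5\Rightarrow4$.* Treat the coefficients $\lambda$ of a standard instance of size $D$ as further constant states, and let $d$ bound the degree of the resulting field. Consider the sentence

> for all admissible $\lambda$, the premise of $\mathrm{tCI}_N$ implies $\exists T{\in}(0,\varepsilon^{2d+1}]\ \mathrm{TCI}_T$.

It is expressible over $\mathcal R$-terms, and it says that the rule is sound. Decide it for $N=1,2,\dots$. The search ends by Lemma 1.

*$5\Rightarrow6$.* In $y'=\sum\lambda_{a,i}t^ay^i$ of degree at most $d$, substitute $Y=\theta y$ and $\lambda=\theta^d\mu$. This gives the Abel system
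$$Y'=\sum\mu_{a,i}\,t^aY^i\theta^{\,d+1-(i_1+\dots+i_n)},\qquad\theta'=\mu'=0.$$
With $\theta=\varepsilon$, the map $y(0)\mapsto y(1)$ is thus given by $\mathcal R$-terms for $|y(0)|\le2$ and $|\lambda|\le\varepsilon^{d+1}$. Nondegeneracy is first-order definable, so Lemma 5 decides whether $H(n,d)\ge K$. Since $H(n,d)$ is finite, trying $K=1,2,\dots$ computes it. ∎

## 6 Special Instances

Two natural cases can be settled without a bound on $H$.

### 6.1 Linearizable Plants

Call $f$ *linearizable* if $\dot\psi=A(u)\psi$ for a rational polynomial matrix $A(u)$ and a rational polynomial vector $\psi(x)$ whose first entries are $x$. This includes every plant $x'=A_0(u)x+b(u)$, with $\psi=(x,1)$. Taking $\mathcal U$ finite gives switched affine systems.

**Theorem 3 (Linearizable Plants).** *Validity is decidable for instances of Definition 1 with linearizable $f$. For each valid one, a rational period is computable.*

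*Proof (Sketch).* The flow is given by $\mathcal E$-terms, and (F3) takes the place of a bound on $H$. See Appendix A.6. ∎

### 6.2 Self-Triggered Control

Platzer and Tan [26] compute an arithmetic *progress formula* $\dot h^{(*)}\ge0$. It holds exactly if all of $h,\dot h,h^{(2)},\dots$ vanish or the first nonzero one is positive.

**Theorem 4 (Self-Triggered Control).** *Let $h$ be a polynomial such that $S=\{h\ge0\}$ is nonempty and compact and $\nabla h\ne0$ wherever $h=0$. Let $\mathcal U$ be bounded and semialgebraic. The following are equivalent.*

1. *Every state in $S$ is kept in $S$ forever by some piecewise constant input with values in $\mathcal U$ and finitely many switches in each bounded time interval.*
2. *The arithmetic formula $h=0\to\exists u\,(\mathcal U\wedge\dot h^{(*)}\ge0)$ is valid.*

*Proof (Sketch).* In the interior a linear comparison inequality prevents switches from accumulating. On the boundary, analyticity leaves only two possibilities: entering the interior or remaining on the boundary forever. See Appendix A.7. ∎

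For ball instances, the difficulty in Theorem 2 thus comes from requiring one period for all states.

## 7 Related Work

*Deductive Verification.* Invariance without inputs is decided by Liu, Zhan and Zhao [18] and axiomatized in [23, 26]. The closest completeness result is due to Platzer and Qian [25]. They combine Taylor approximation with the Łojasiewicz inequality to prove bounded-time safety when trajectories lie in the interior of the safe set at all positive times. Lemma 1 uses the same combination. Our setting adds an input quantifier and permits later contact with the boundary, which is where Theorem 1 places the center problem.

*Sampled-Data Control.* Sampled-data CBF conditions such as [3, 5] obtain sufficient criteria by adding margins. Liu [19] proves decidability up to a gap between two disturbance levels. Our results concern the exact property.

*Abel Equations.* Counting closed solutions of scalar equations is Pugh's version of Hilbert's sixteenth problem. Lins Neto [16] showed that the degree in $y$ alone gives no bound. Center conditions are studied in [6], and their conjectured characterization by composition was refuted in [13]. We know of no decision procedure for the scalar center problem. Theorem 1 applies to it, while our converse needs systems with boundary conditions.

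*Analytic Elimination.* Lemma 5 adapts [8] and the overconvergent versions in [7, 17], and (2) is their strong Noetherian property. Van den Dries [10] applies elimination to differentially algebraic series, and van der Hoeven [14] makes Weierstrass division effective given a zero test. Deriving preparation from division by a generic polynomial follows Malgrange [20]. Binyamini [4] proves effective bounds for Noetherian functions. These are close to what Theorem 3 needs. They do not directly cover general flows, because an ODE supplies a differential equation in time but none in the initial state. Lemma 3 provides a substitute class of series.

## 8 Conclusion

For bounded semialgebraic data and an existentially quantified period, completeness for time-triggered control invariance is equivalent to a computable local bound on limit cycles. A complete calculus for the unit ball alone would compute $H$ and decide the Abel center problem. Conversely, any computable bound on $H$ gives a decision procedure for all instances. It remains open whether such a bound exists. Invariance for a prescribed period is not addressed here.

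## A Proofs

### A.1 Taylor Comparison

*Proof (Lemma 1).* The cases with $S$ or $\mathcal U$ empty are trivial. On the compact set $S\times\mathcal U$, the function $\mathbf h(\varphi(t,x,u))$ differs from its Taylor polynomial by $O(t^{N+1})$. This is at most $t^N$ for small $t$, so the conclusion implies the premise. Put
$$m(T)=\max_{x\in S}\ \min_{u\in\mathcal U}\ \max_{0\le t\le T}\ \max_i\ \max\big(0,-h_i(\varphi(t,x,u))\big).$$
By the same estimate, the premise implies $m(T)\le2T^N$ for small $T$.

Standard instances of size $D$ form finitely many families, each with coefficients $\lambda$ in a bounded semialgebraic set. For a uniform short time the flow is a restricted analytic function of $(t,x,u,\lambda)$. Hence $m(\lambda,T)$ is definable in $\mathbb R_{\rm an}$. If $N$ exceeds all exponents from (F2), the premise forces $m(T)=0$ for small $T$. The minimum over $u$ is attained, so $\mathrm{TCI}_T$ holds. ∎

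### A.2 Order Bound

*Proof (Lemma 2).* Let $\nu\ge1$ be the order of $\Delta$. After a linear change of $z$, the series $\Delta(z_1,0,\dots,0)$ has order $\nu$. Write the $n$ conditions
$$Ay(0)=0,\qquad By(1)=0,\qquad z_2=z_3=\dots=0,\qquad\ell(y(1))=\eta$$
as $L_0y(0)+L_1y(1)=\eta b$. For small real $\eta\ne0$ they have $\nu$ complex solutions, which tend to $0$ with $\eta$. The Jacobian with respect to $y(0)$ is invertible at each, because the roots of $\Delta(z_1,0,\dots,0)=\eta$ are simple.

Fix a small $\rho>0$ and replace $g$ by $g(t,\rho y)/\rho$. This preserves the statements just made, and all coefficients of $g$ become $O(\rho)$. Put
$$r(t,y)=(L_0+L_1)y+\big((t-1)L_0+tL_1\big)g(t,y)-\eta b.$$
Along solutions, $\int_0^1r\,dt=L_0y(0)+L_1y(1)-\eta b$. Consider the system
$$p'=g(t,p+\rho tc)-\rho c,\qquad c'=\sigma\,r(t,p+\rho tc)\tag{3}$$
and the map $\Psi_\sigma(p_0,c_0)=\big(p(1)-p_0,\ \int_0^1r\,dt\big)$, which is analytic also in $\sigma$. For $\sigma\ne0$, nondegenerate zeros of $\Psi_\sigma$ are nondegenerate closed solutions of (3). For $\sigma=0$, the function $p+\rho tc$ solves $y'=g$, so
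$$\Psi_0(p_0,c_0)=\big(\Pi_g(p_0)-p_0-\rho c_0,\ \ L_0p_0+L_1\Pi_g(p_0)-\eta b\big).$$
For small $\eta\neq0$ this map has $\nu$ nondegenerate zeros in the open unit polydisc. They persist for small $\sigma\ne0$.

Separating real and imaginary parts in (3) gives a real system of dimension $4n$ and degree at most $2d+1$, with $\nu$ nondegenerate closed solutions. Choosing first $\rho$, then $\eta$, then $\sigma$ small makes its coefficients arbitrarily small. ∎

### A.3 Centers as Control Invariants

*Proof (Theorem 1).* **Construction.** Choose an integer $\kappa\ge1$ larger than the degree of $g$ in $t$, and put
$$G(s,\delta,Y)=\frac1{2\delta^{\kappa+1}}\,g\Big(\frac{s+\delta}{2\delta},\,\delta^\kappa Y\Big).$$
This is a polynomial, since $g$ has order at least two in $y$. Call a solution of $dY/ds=G$ an *orbit*. For $\delta>0$, orbits on $[-\delta,\delta]$ correspond to solutions of the Abel system through $y(t)=\delta^\kappa Y((2t-1)\delta)$.

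Scale $\ell$ so that $|\ell(Y)|\le1$ for $\|Y\|\le2$. With $\mathcal D=\partial_s+G\cdot\partial_Y$, define the polynomials
$$R=(s-\delta)^2\|AY\|^2+(s+\delta)^2\big(\|BY\|^2-s^2\ell(Y)^2\big)+(s^2-\delta^2)^2,$$
$$V=s^4+s^5R,\qquad k=\frac{\mathcal DV}{2s}=2s^2+\tfrac52s^3R+\tfrac12s^4\,\mathcal DR.$$
The state is $x=(s,\beta,Y,v)$, and $\delta$ abbreviates $\beta^2$. Compute a rational $M$ larger than the maximum of $|k|$ on the unit ball. The dynamics are
$$s'=v^2,\qquad\beta'=0,\qquad Y'=v^2G,\qquad v'=-v\big(s+Y\cdot G+s(k-Mu)\big).$$
For $h=1-\|x\|^2$ we get $\dot h=2sv^2(k-Mu)$. So the feedback $u=k/M$ conserves $h$, and this is a ball instance. The pair $(s,Y)$ moves along an orbit, and for constant $u$,
$$h-h_0=V-V_0-Mu\,(s^2-s_0^2),\tag{4}$$
where the index $0$ marks initial values.

Choose $\rho>0$ so small that, for all $\delta\in[0,1]$, every orbit through a point with $|s|\le\rho$ and $\|Y\|\le1$ exists on $[-4\rho,4\rho]$ and satisfies $\|Y\|\le2$ there. All constants below are uniform over these orbits.

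For $0<s\le2\rho$ write $Y_\pm=Y(\pm s)$. Along an orbit, $V(s)-V(-s)=s^5\big(R(s)+R(-s)\big)$. Since $(s-\delta)^2s^2\ell(Y_-)^2\le(s^2-\delta^2)^2$, it follows that
$$V(s)-V(-s)\ge s^5(s+\delta)^2\Big[\|AY_-\|^2+\|BY_+\|^2+(s-\delta)^2-s^2\ell(Y_+)^2\Big],\tag{5}$$
with equality when $s=\delta$.

**Centers give valid instances.** If $|s-\delta|\ge s$, the bracket in (5) is nonnegative. Otherwise $0<\delta<2s$, and $\|Y_\pm-Y(\pm\delta)\|=O(|s-\delta|)$. Apply (1) to the small solution $\delta^\kappa Y$ and divide by $\delta^\kappa$. This gives
$$|\ell(Y_+)|\le c'\big(\|AY_-\|+\|BY_+\|+|s-\delta|\big).$$
After shrinking $\rho$, the bracket is again nonnegative. Thus $V(s)\ge V(-s)$ for $0\le s\le2\rho$.

Put $V_\pm(\sigma)=V(\pm\sqrt\sigma)$ on $[0,4\rho^2]$. Then $V_\pm'=k$ and $V_\pm''=\mathcal Dk/(2s)=2+O(s)$. So for small $\rho$ both functions are convex, and $V_+\ge V_-$.

At a state of the ball with $|s_0|\le\rho$, choose $u=k_0/M$. The right side of (4) is then the height of the point $(s^2,V)$ above a tangent line at $s_0^2$.

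- If $s_0\ge0$, the point moves on the graph of $V_+$, which lies above its tangent.
- If $s_0<0$, it moves first on the graph of $V_-$ and then on that of $V_+$. Both lie above the tangent to $V_-$.

Hence $h\ge h_0$ as long as $s\le2\rho$. Since $s'\le1$ in the ball, this lasts for time at least $\rho$.

If $|s_0|>\rho$, choose $u=-\operatorname{sign}s_0$. Then $\dot h\ge0$ in a neighborhood of the ball until $s$ changes sign, which takes time at least $\rho$. So $\mathrm{TCI}_\rho$ holds.

**Non-centers give invalid instances.** For each small $\delta>0$ there is an admissible solution with $\ell(y(1))\ne0$ and $\|y\|\le\delta^\kappa/2$ on $[0,1]$. Start on its orbit at $s=-\delta$ and $\beta=\sqrt\delta$, with $v>0$ chosen so that $h=0$.

For any constant $u\in[-1,1]$, (4) gives $h=O(\delta^2)$ while $s\le\delta$. Hence $v^2=1-s^2-\delta-\|Y\|^2-h\ge1/2$, and $s$ reaches $\delta$ within time $4\delta$. At that moment (4) and (5) give
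$$h=-4\delta^9\,\ell(Y(\delta))^2<0.$$
Since $\delta$ is arbitrarily small, no period works. ∎

### A.4 Weierstrass Closure

*Proof (Lemma 3).* Joining defining systems gives closure under ring operations and composition, because the joint Jacobians are block triangular. It also gives closure under implicit functions, by the Schur complement formula. In particular, series with nonzero constant term are invertible.

**Remainders in $\mathcal B$.** Let $W=X^d+\sum_{j<d}w_jX^j$, with new variables $w$. We claim that the remainder of $F\in\mathcal B(z,X)$ modulo $W$ has coefficients in $\mathcal B(z,w)$. Reduction modulo $W$ is a ring homomorphism, so it suffices to treat $\exp M$ and $\Pi_g\circ p$.

For $\exp M$, substitute the companion matrix of $W$ for $X$. At $(z,w)=0$, the resulting block matrix is $M(0,X)$ acting over $\mathbb Q[X]/(X^d)$, which is nilpotent.

For $\Pi_g\circ p$, let $Y\in\mathbb Q[t][[z,X]]^n$ be the solution starting at $p(z,X)$. Let $\sum_{j<d}v_j(t,z,w)X^j$ be its remainder. Reducing $Y'=g(t,Y)$ and adding $w'=0$ gives a polynomial system for $(w,v)$, with initial value polynomial in $(z,w)$. At $(z,w)=0$ its solution $(0,v^0(t))$ is polynomial in $t$.

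Linearize along this solution. On the $v$-variables the linearization is multiplication by $\partial_yg(t,Y(t,0,X))$ modulo $X^d$. This matrix is divisible by $X$. In the order $w,v_0,\dots,v_{d-1}$, the linearization is therefore strictly lower triangular. So its fundamental matrix $\Phi(t)$ and the inverse $\Phi(t)^{-1}$ are polynomial. The vector
$$\xi=\Phi(t)^{-1}\big(w,\ v-v^0(t)\big)$$
then solves an Abel system, with a polynomial initial value that vanishes at $(z,w)=0$. Since $v(1)$ is an affine function of $\xi(1)$, the claim follows.

**Remainders in $\overline{\mathcal B}$.** Let $y(z,X)$ solve $F(z,X,y)=0$. Write its remainder as $\sum_{j<d}(c_j+\eta_j(z,w))X^j$, where the $c_j$ are the Taylor coefficients of $y(0,X)$. Then $c_0=0$ and $\eta(0)=0$, and $\eta$ solves
$$F\Big(z,X,\sum_{j<d}(c_j+\eta_j)X^j\Big)\equiv0\pmod W.$$
By the claim, this is a square system over $\mathcal B(z,w,\eta)$. Its Jacobian in $\eta$ at the origin is multiplication by a matrix over $\mathbb Q[X]/(X^d)$ that is congruent to $\partial_yF(0)$ modulo $X$. It is invertible, so $\eta$ has entries in $\overline{\mathcal B}$.

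Quotients lie in $\overline{\mathcal B}$ too. Indeed, the quotient by $W$, evaluated at $X_0$, is the coefficient of $X^d$ in the remainder modulo $(X-X_0)W$.

**Preparation and division.** Suppose $G(0,X)$ has order $d$, and write $G=EW+\sum_{j<d}R_j(z,w)X^j$. Then $R(0)=0$ and $E$ is a unit. Differentiating in $w_i$ gives
$$\sum_j\partial_{w_i}R_j(0)X^j\equiv-E(0,0,X)X^i\pmod{X^d}.$$
So $\partial_wR(0)$ is invertible. Solving $R(z,w)=0$ for $w$ gives preparation. Substituting this solution into generic division gives division by $G$. All these constructions act effectively on codes.

**Decomposition.** By the usual induction from Weierstrass division, each $\overline{\mathcal B}(z)$ is Noetherian. Division by the variables shows that its maximal ideal is $(z)$ and that its completion is $\mathbb Q[[z]]$. By faithful flatness of completion, ideal membership can be tested in formal series.

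Write $G=\sum_ka_k(z)y^k$. Division by powers of the variables $y$ shows that $a_k\in\overline{\mathcal B}(z)$. Choose a finite $I$ such that the $a_iy^i$ with $i\in I$ generate the ideal of all $a_ky^k$ in the Noetherian ring $\mathbb Q[[z]][y]$. For $k\notin I$, comparing coefficients of $y^k$ gives
$$a_k=\sum_{i\in I,\ i\le k}c_{ki}(z)\,a_i,$$
where $i\le k$ is componentwise and $i\ne k$. Hence $G-\sum_{i\in I}a_iy^i$ lies in the ideal generated by the products $a_iy^iy_s$, first in formal series and therefore in $\overline{\mathcal B}(z,y)$. This is (2). Given a zero test, enumerate candidate sums until one equals $G$. ∎

### A.5 Relative Decidability

*Proof (Lemma 5).* Call a formula *basic* if it has the form
$$|z|\le\varepsilon^q\ \wedge\ \exists y_1\dots\exists y_m\,\big(|y|\le\varepsilon^q\wedge\Theta(z,y)\big),$$
where $\Theta$ is a Boolean combination of sign conditions on series in $\overline{\mathcal B}(z,y)$.

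**Basic formulas.** We show by induction on $m$ that each is eventually equivalent to a quantifier-free formula. The case $m=0$ is clear.

Decompose every series $G$ in $\Theta$ as in (2), with index set $I_G$. Choose a positive integer vector $\omega$ such that $i\mapsto\omega\cdot i$ is injective on each $I_G$. Let $K$ be the total number of pairs of distinct indices within these sets. Put
$$M=2(K+1)|\omega|+1,\qquad\theta=\varepsilon^{q/M},\qquad b_i=a_i(z)\,\theta^{2r\,\omega\cdot i}\quad(1\le r\le K+1).$$
For fixed $z$ and a fixed pair with $a_ia_j\ne0$, the ratio $|b_i/b_j|$ lies in $(\theta,1/\theta)$ for at most one integer $r$. So some $r$ has the following property for every $G$: either all $b_i$ vanish, or there is a $j$ with $b_j\ne0$ such that $v_i=b_i/b_j$ satisfies $|v_i|\le\theta$ for all $i\ne j$.

Split into the finitely many cases given by $r$, these alternatives, the indices $j$, and the signs of the $b_j$. Each case is a quantifier-free condition on $z$.

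Within a case, substitute $y_s=\theta^{2r\omega_s}\tilde y_s$. The bound $|y|\le\theta^M$ implies $|\tilde y|\le\theta$. Each $G$ is either zero or equal to $b_j\tilde G$, where
$$\tilde G=\tilde y^jE_j+\sum_{i\ne j}v_i\,\tilde y^iE_i\ \in\ \overline{\mathcal B}(z,\theta,v,\tilde y),\qquad\tilde G(0,0,0,\tilde y)=\tilde y^j.$$
Put $\tilde y_m=\eta_m$ and $\tilde y_s=\eta_s+\eta_m$ for $s<m$. Every $\tilde G$ then restricts to a power of $\eta_m$ on the $\eta_m$-axis. By Lemma 3 it is a monic polynomial in $\eta_m$ times a series with constant term $1$. The latter factor is eventually positive.

The bound $|y|\le\theta^M$ is polynomial in $(\theta,\eta)$, and it eventually implies $|\eta|\le2\theta\le\theta^{1/2}$. Now $\eta_m$ occurs only polynomially, so real quantifier elimination removes it. The result is a basic formula with $m-1$ bound variables, exponent $q/(2M)$, and free variables $(z,\theta,v)$. Apply the induction hypothesis and substitute the terms for $\theta$ and $v$.

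**General formulas.** It suffices to treat $\exists w\,\psi(x,w)$ with $\psi$ quantifier-free. Work outward from the innermost subterms.

- Replace each inverse by a new existential variable with its polynomial defining condition.
- For each $F^{[q']}(t)$, distinguish two cases. If $|t|>\varepsilon^{q'}$, replace it by $0$. Otherwise introduce existential variables $\bar y=t$ with $|\bar y|\le\varepsilon^{q'}$, and replace it by $F(\bar y)$.

Collect all $\bar y$ into $y$, and let $q$ be the least exponent $q'$. The other quantified variables occur only polynomially and can be eliminated. Each remaining atom is a sign condition on a sum $\sum_lc_lG_l(y)$, where $G_l\in\overline{\mathcal B}(y)$ and the $c_l$ are terms in $x$. Multiplying by $\varepsilon^q/(1+\sum_lc_l^2)$ preserves the sign and bounds the coefficients by $\varepsilon^q$. Each case is thus a basic formula with terms substituted for $z$.

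**Sentences.** By induction, each variable-free term eventually equals $\theta^kF(\theta)$, where $\theta$ is a root of $\varepsilon$, $k\in\mathbb Z$ and $F\in\overline{\mathcal B}(\theta)$. Indeed, the zero test and division by $\theta$ let us arrange that $F=0$ or $F(0)\ne0$. This determines the sign of the term and the form of its inverse. It also decides each guard $|t|\le\varepsilon^q$. When a guard holds, $t$ consists of series without constant term, so composition applies. The eventual truth value is therefore computable.

**Threshold.** We used the smallness of $\varepsilon$ only finitely many times. Each use was to place arguments in a polydisc where an identity of series holds, to make a series have the sign of its constant term, or to ensure $c\varepsilon^a\le\varepsilon^b$ with $a>b$. Computable polydiscs and Cauchy estimates give a computable threshold for each. Let $\varepsilon_0$ be the least of them. ∎

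### A.6 Linearizable Plants

*Proof (Theorem 3).* Find $\psi$ and $A$ by enumeration. Then $\psi(\varphi(t,x,u))=\exp(tA(u))\psi(x)$. For $u\in\mathcal U$ and $t\le\varepsilon^2$, the entries of $tA(u)$ are eventually at most $\varepsilon$ in absolute value. So $\mathrm{TCI}_{\varepsilon^2}$ is expressible over $\mathcal E$-terms. By Lemma 5, it remains to give a zero test for $\overline{\mathcal E}$.

Let $y(z)$ be defined by $P(z,y,\exp M(z,y))=0$, and suppose $y_1\ne0$ has order $\nu$. Choose a real vector $c$ such that $y_1(\zeta c)$ has order $\nu$ in $\zeta$. For small $\eta\ne0$, the system
$$P\big(\zeta c,y,\exp M(\zeta c,y)\big)=0,\qquad y_1=\eta$$
has $\nu$ isolated complex solutions $(\zeta,y)$ near the origin. At these solutions all eigenvalues $\mu_j$ of $M$ satisfy $|\mu_j|<1$, since $M(0)$ is nilpotent.

The matrix $\exp M$ is the value at $M$ of the Hermite interpolant of $\exp$ at the $\mu_j$. Introduce the $\mu_j$ and the coefficients of this interpolant as unknowns, and distinguish the cases of coinciding eigenvalues. After separating real and imaginary parts, the solutions with all $|\mu_j|<1$ form a projection of a set covered by (F3). The resulting bound is computable from the code and does not depend on $c$ or $\eta$.

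Projection does not increase the number of connected components, so this bound is at least $\nu$. Checking the Taylor coefficients of $y_1$ up to that order is a zero test. ∎

### A.7 Self-Triggered Control

*Proof (Theorem 4).* For $1\Rightarrow2$, the first input from a boundary state keeps $h\ge0$ for a positive time. It therefore satisfies the progress formula.

Assume 2. By regularity and compactness, each $x\in S$ lies within distance $Ch(x)$ of a zero of $h$. At that zero, some $u\in\mathcal U$ has $\dot h\ge0$. Since $\mathcal U$ is bounded, the same input satisfies the comparison inequality $\dot h(x,u)\ge-Lh(x)$, for a uniform $L\ge0$.

Let $M>0$ bound $|h^{(2)}|$ on $S\times\mathcal U$. Choose $0<c\le2/M$ with $c(L+1)\max_Sh\le1/2$. As in self-triggered control [2], we let the holding time depend on the state. At a state with value $h_k>0$, hold the input above for time $\delta_k=ch_k$. Up to the first exit from $S$, and for $t\le\delta_k$, Taylor's formula gives
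$$h\ \ge\ h_k-Lh_kt-\tfrac12Mt^2\ \ge\ h_k\big(1-(L+1)t\big)\ \ge\ h_k\,e^{-2(L+1)t}>0.$$
So no exit occurs. If $\sum_k\delta_k$ were finite, the $h_k$ would be bounded away from zero. Then so would the $\delta_k$, a contradiction. This proves 1 for states with $h>0$.

At a state with $h=0$, use an input that satisfies the progress formula. Along the solution, $h$ is analytic in time. If it vanishes identically, the solution stays in the compact set $S$ forever. Otherwise $h$ is positive at all sufficiently small positive times, and the previous strategy takes over. ∎
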